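# LOCAL ADAPTIVITY UNDER SEVERE BLURRING. EXACT RESOLUTION LEVEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A function of inhomogeneous smoothness is to be recovered from its convolution with a known kernel, observed in white noise. The Fourier transform of the kernel decays faster than any power.

Following Lepskii and Spokoiny, we measure smoothness at a point $t$ on the window $[t-\delta,t+\delta]$, up to a maximal value $\beta^*$. The resolution level is the least $\delta$ for which the corresponding local rates can be attained. For direct observations it has the order of the bandwidth, and only its order is meaningful.

We show that under severe blurring the resolution level is of larger order than the bandwidth $1/N$, that it is a sharp threshold, and that it is the same for all $L_p$-losses. For Gaussian and other stable kernels it equals $\beta^*\ln N/N$. For a scale of transforms decaying more slowly than a log-normal curve, it is $2/e$ times their logarithmic rate of decay at $N$. An explicit formula joins the two regimes.

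Above the threshold we find the exact asymptotic minimax error at the points of maximal smoothness. It is the error that would result if only a fraction of the frequency band were observed. This fraction is determined by elliptic integrals.

## 1. INTRODUCTION

This paper deals with the recovery of a function $f$ of inhomogeneous smoothness from blurred and noisy observations
$$dX(t)=(g*f)(t)\,dt+\varepsilon\,dW(t).$$

For direct observations, Lepskii and Spokoiny (1994) measured the smoothness of $f$ at $t$ by its Hölder exponent on $[t-\delta,t+\delta]$, capped at $\beta^*$. They divided the error at each point by the minimax rate for this exponent, and asked how small $\delta$ may be if the resulting risk is to stay bounded. The answer, which they called the *resolution level*, has the order of the bandwidth for smoothness $\beta^*$. Shrinking $\delta$ by a constant factor costs only a constant factor in the risk.

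Two different lengths coincide in this result. The bandwidth is the size of the finest detail that the data reveal. The resolution level is the distance over which a rough part of $f$ spoils the estimation of a smooth part. They agree because an estimator can ignore the values of $f$ more than one bandwidth away. Do they still agree when the observations themselves mix distant values of $f$?

If the Fourier transform $\hat g$ decays like a power, smooth compactly supported kernels still have variance of the right order. We therefore consider faster decay, and there the answer is no. A bounded function can be continued outside a window in such a way that a large part of what happens inside becomes invisible. We determine exactly which part.

Let $N$ be the usual cut-off frequency. There is an explicit length $\delta^*_\varepsilon\gg1/N$ with the following properties. If $\delta=a\delta_\varepsilon^*$ with $a<1$, even a constant can be hidden, and the risk of every estimator tends to infinity. If $a>1$, the frequencies above $c(a)N$ can be hidden and those below cannot, where $0<c(a)<1$. The risk is then bounded, and the minimax error at the smoothest points is asymptotically $c(a)^{-\beta^*}$ times the error under global smoothness. This gives an exact form to the conflict between accuracy and locality.

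Local adaptation for direct data was developed further by Lepski, Mammen and Spokoiny (1997), Cai and Low (2005), and Patschkowski and Rohde (2019). For polynomially decaying $\hat g$, local procedures were studied by Goldenshluger (1999) and Proksch, Werner and Munk (2018). For rapidly decaying $\hat g$, the rates are due to Carroll and Hall (1988) and Fan (1991), and sharp results to Efromovich (1997) and Butucea and Tsybakov (2008). These four papers assume global smoothness.

The closest work known to us concerns noiseless Fourier data. Gottlieb and Tadmor (1985) and Tanner (2006) constructed filters for which the influence of a singularity decays rapidly, in the latter paper exponentially, in $N$ times the distance. These filters, and the tail bounds of Logan (1988) for band-limited kernels, point to the scale $\ln N/N$ in our first regime. The elliptic integral of that regime is familiar from the asymptotics of prolate spheroidal functions (Slepian, 1965). We know of no earlier result on the statistical threshold or on the exact risk above it.

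Several of our tools are borrowed. The link between estimation and optimal recovery follows Donoho (1994). The extremal subharmonic function is built by superposition, as in potential theory with external fields (Saff and Totik, 1997). Entire functions are obtained from it by Hörmander's $\bar\partial$-method. The selection rule is that of Lepskii (1990).

Section 2 contains the definitions, the results and the estimator. The theorems are proved in Section 3.

## 2. DEFINITIONS AND MAIN RESULTS

We write $\hat h(\xi)=\int h(x)e^{-ix\xi}dx$. Limits are taken as $\varepsilon\to0$, and statements involving $\varepsilon$ are meant for small $\varepsilon$. The letters $C,\kappa$ denote positive constants that do not depend on $\varepsilon$ or $f$.

### 2.1. Local smoothness

Let $k$ be the largest integer less than $\beta>0$. The class $\Sigma(\beta,L,I)$ consists of the functions with $|f^{(k)}(s)-f^{(k)}(t)|\le L|s-t|^{\beta-k}$ for $s,t\in I$. We fix $\beta^*,L>0$ and denote by $m$ the largest integer less than $\beta^*$.

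**Definition 1** (Lepskii and Spokoiny). *With the convention $\sup\emptyset=0$,*
$$\beta_f(t,\delta)=\sup\{\beta\in(0,\beta^*]:\ f\in\Sigma(\beta,L,[t-\delta,t+\delta])\}.$$

This quantity is nonincreasing in $\delta$, and the supremum is attained when it is positive.

We say that a function *has gap $c$* if its distributional Fourier transform vanishes on $(-c,c)$.

**Definition 2.** $A^*=\sup\{h(0):\ h\in\Sigma(\beta^*,1,\mathbb R),\ h\text{ has gap }1\}$.

**Example 1.** For integer $\beta^*$, this is the sharp constant in the Bohr–Favard inequality (see Hörmander, 1954). Thus $A^*=\pi/2$ for $\beta^*=1$ and $A^*=\pi^2/8$ for $\beta^*=2$.

A kernel $K$ has *order $m$* if $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j\le m$. Let $\mathcal K$ be the set of real kernels of order $m$ with $\hat K\in C_c^\infty(-1,1)$. Put
$$\operatorname{bias}(K)=\sup\Big\{\Big|h(0)-\int Kh\Big|:\ h\in\Sigma(\beta^*,1,\mathbb R)\Big\}.$$

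**Lemma 1.** *One has $0<A^*=\inf_{K\in\mathcal K}\operatorname{bias}(K)<\infty$. The supremum in Definition 2 may be restricted to Schwartz functions.*

*Proof.* A multiple of $\cos x$ shows that $A^*>0$. If $h$ has gap 1 and $K\in\mathcal K$, then $\int Kh=0$, so $A^*\le\operatorname{bias}(K)<\infty$.

In the definition of the bias we may assume that the Taylor polynomial of $h$ of degree $m$ at zero vanishes. Such functions satisfy $|h(x)|\le|x|^{\beta^*}$ and form a symmetric convex set, compact for locally uniform convergence. The payoff $-\int Kh$ is affine in each argument and continuous in $h$. By the minimax theorem, some $h$ in this set satisfies
$$\inf_{K\in\mathcal K}\Big(-\int Kh\Big)=\inf_{K\in\mathcal K}\operatorname{bias}(K).$$
An affine function bounded below on the affine space $\mathcal K$ is constant. Hence there is a polynomial $T$ of degree at most $m$ such that $\int Kh=\int KT$ whenever $\hat K\in C_c^\infty(-1,1)$. Then $h-T$ has gap 1 and $(h-T)(0)=\inf\operatorname{bias}(K)$.

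For the last assertion, let $h$ be as in Definition 2. It is bounded, since $h=h-K*h$. Convolution with a narrow smooth probability density preserves the class and the gap, changes $h(0)$ little, and makes all derivatives bounded. Next multiply by $\psi(x/r)$, where $\psi$ is real, $|\psi|\le\psi(0)=1$ and $\hat\psi\in C_c^\infty(-1,1)$. The product is a Schwartz function with gap $1-1/r$, and its Hölder constant is at most $1+o(1)$ as $r\to\infty$. A small rescaling completes the proof. □

### 2.2. The model and the risk

We observe
$$dX(t)=(g*f)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R. \tag{2.1}$$
The function $f$ belongs to the class $\mathcal F$ of all measurable functions with $|f|\le1$, and is to be estimated on $[0,1]$. The kernel $g\in L_1(\mathbb R)$ is real and known, and $\hat g$ has no zeros.

Let $Q=-\ln|\hat g|$ be continuously differentiable for large $\omega$. The function $\nu(\omega)=\omega Q'(\omega)$ is the local degree of ill-posedness. We assume that one of the following holds as $\omega\to\infty$, with $\gamma>0$:

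- **(I)** $\nu(\omega)/\ln\omega\to\infty$;
- **(II)** $\nu(\omega)\sim\gamma\ln\omega$;
- **(III)** $\nu(\omega)\sim\gamma(\ln\omega)^\alpha$ for some $0<\alpha<1$.

**Example 2.** Gaussian, Cauchy and all other stable densities satisfy (I).

**Example 3.** Let $g$ be the convolution of the Laplace densities with scales $\exp(-k^{1/\alpha})$, $k\ge1$. Then $\nu(\omega)\sim2(\ln\omega)^\alpha$. This gives (I), (II) or (III) according as $\alpha>1$, $\alpha=1$ or $\alpha<1$.

For $0\le\beta\le\beta^*$, define the cut-off frequency $N(\beta)$ and the rate $\varphi(\beta)$ by the balance relation
$$\varphi(\beta)=N(\beta)^{-\beta}=\varepsilon\sqrt{N(\beta)}\;e^{Q(N(\beta))}. \tag{2.2}$$
Both are continuous and decreasing in $\beta$. Write $N=N(\beta^*)$ and $\varphi^*=\varphi(\beta^*)$. Since $Q(N(0))-Q(N)\le\beta^*\ln N$ and $\nu\to\infty$, we have $\ln N(0)\sim\ln N$. In case (I) even $N(0)\sim N$.

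**Definition 3.** *For an estimator $\tilde f$ let $\Delta(t)=|\tilde f(t)-f(t)|/\varphi(\beta_f(t,\delta))$, $t\in[0,1]$. Put*
$$R^{(p)}_\varepsilon(\tilde f,\delta)=\sup_{f\in\mathcal F}\big(E_f\|\Delta\|_p^p\big)^{1/p}\quad(1\le p<\infty),\qquad R^{(\infty)}_\varepsilon(\tilde f,\delta)=\sup_{f\in\mathcal F}E_f\sup_t\Delta(t).$$
*The risk at the points of maximal smoothness is*
$$R^*_\varepsilon(\tilde f,\delta)=\sup_{f\in\mathcal F}E_f\sup\{\Delta(t):\ \beta_f(t,\delta)=\beta^*\}.$$

### 2.3. Main results

Put $n=\ln N$ in cases (I) and (II), and $n=(\ln N)^\alpha$ in case (III). The results are expressed through a function $\tau(c)$, $0\le c<1$. Its meaning is that a window of half-width $\tau(c)n/N$ is needed in order to use the frequencies up to $cN$.

In case (I),
$$\tau(c)=\beta^*\Big/\int_c^1\sqrt{\frac{x^2-c^2}{1-x^2}}\,dx. \tag{2.3}$$
Let $B=e^{\beta^*/\gamma}$ in case (II) and $B=\infty$ in case (III). With $P(x)=|(x^2-b^2)(x^2-c^2)|^{1/2}$, define $b\in(1,B)$ and $\tau(c)$ in these two cases by
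$$\ln b=\frac2\pi\int_c^b\!\!\int_b^B\frac{P(x)}{P(r)}\,\frac{dr\,dx}{r^2-x^2},\qquad \tau(c)=\frac{2\gamma}\pi\int_b^B\frac{dr}{P(r)}. \tag{2.4}$$

Lemma 4 below shows that $b$ is unique and that $\tau$ is continuous and increases strictly to infinity. It also shows that
$$\tau(0)=\begin{cases}\beta^*&\text{in case (I)},\\[3pt] \dfrac{2\gamma}{\pi}\,\dfrac{\phi}{\cos\phi}\,e^{-\beta^*/\gamma}&\text{in case (II)},\\[8pt] 2\gamma/e&\text{in case (III)},\end{cases} \tag{2.5}$$
where $\phi\in(0,\pi/2)$ solves $\phi+\int_0^\phi x\tan x\,dx=\pi\beta^*/(2\gamma)$. Set
$$\delta^*_\varepsilon=\tau(0)\,n/N,$$
and for $a>1$ define $c(a)\in(0,1)$ by $\tau(c(a))=a\tau(0)$.

**Theorem 1.** *Let $0<a<1$, $\delta_\varepsilon\le a\delta_\varepsilon^*$ and $1\le p\le\infty$. Then any estimators $\tilde f_\varepsilon$ satisfy*
$$\liminf_{\varepsilon\to0}\ n^{-1}\ln R^{(p)}_\varepsilon(\tilde f_\varepsilon,\delta_\varepsilon)\ge(1-a)\tau(0).$$

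**Theorem 2.** *Let $a>1$ and $\delta_\varepsilon\le a\delta_\varepsilon^*$. Then any estimators $\tilde f_\varepsilon$ satisfy*
$$\liminf_{\varepsilon\to0}R^*_\varepsilon(\tilde f_\varepsilon,\delta_\varepsilon)\ge LA^*c(a)^{-\beta^*}.$$

The following upper bounds show that the threshold in Theorem 1 and the constant in Theorem 2 are exact.

**Theorem 3.** *Let $a>1$ and $\delta_\varepsilon\ge a\delta^*_\varepsilon$. There are estimators $f^*_\varepsilon$ and a constant $C$ such that, for all $1\le p\le\infty$,*
$$\limsup_{\varepsilon\to0}R^{(p)}_\varepsilon(f^*_\varepsilon,\delta_\varepsilon)\le C.$$

**Theorem 4.** *For each $\eta>0$, the estimators in Theorem 3 can be chosen so that also*
$$\limsup_{\varepsilon\to0}R^*_\varepsilon(f^*_\varepsilon,\delta_\varepsilon)\le LA^*c(a)^{-\beta^*}+\eta.$$

*Remark 1.* Thus $\delta_\varepsilon^*$ is the resolution level, including the constant. It exceeds the bandwidth $1/N$ by the unbounded factor $\tau(0)n$. In case (III), $\delta_\varepsilon^*\sim\frac2eQ'(N)$. For the standard Gaussian kernel,
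$$\delta_\varepsilon^*\sim\frac{\beta^*\ln\ln(1/\varepsilon)}{2\sqrt{2\ln(1/\varepsilon)}}.$$

*Remark 2.* Under global smoothness $\beta^*$, the minimax uniform error is $(LA^*+o(1))\varphi^*$; see Section 3.2. So $c(a)^{-\beta^*}$ is the exact price of locality. In case (I), $c(a)$ depends neither on $g$ nor on $\beta^*$. It solves
$$\mathbf E\big(\sqrt{1-c^2}\big)-c^2\,\mathbf K\big(\sqrt{1-c^2}\big)=1/a,$$
where $\mathbf K,\mathbf E$ are the complete elliptic integrals. For instance $c(2)\approx0.65$, and $1-c(a)\sim2/(\pi a)$ as $a\to\infty$.

*Remark 3.* Letting $a\downarrow1$ in Theorem 2 shows that $R_\varepsilon^{(\infty)}$ diverges at $\delta=\delta_\varepsilon^*$ itself. We make no claim at this single value for $p<\infty$.

### 2.4. Construction of the estimators

Fix $a>1$, $c\in(0,c(a))$ and $K_*\in\mathcal K$. Put
$$K_0(x)=cK_*(cx),\qquad D=a\tau(0)n,\qquad w_\beta(\xi)=Q(N(\beta)\xi)-Q(N(\beta)).$$
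The tails of $K_0$ may be too heavy to suppress the values of $f$ outside the window. The next lemma, proved in Section 3.3, corrects this.

**Lemma 2.** *There is a real kernel $K=K_1+K_2$, depending on $\varepsilon$, with $\hat K\in C_c^\infty(\mathbb R)$ and the following properties:*

1. *$K_1$ has order $m$, vanishes outside $[-D,D]$, and $\int(1+|x|)^{\beta^*}|K_1-K_0|\,dx\to0$;*
2. *$\|K_2\|_1=o(\varphi^*)$;*
3. *$\|(1+|\xi|)\hat Ke^{w_\beta}\|_2\le e^{-\kappa n}$ for all $0\le\beta\le\beta^*$.*

Choose a grid $\beta^*=\beta_0>\dots>\beta_J=0$ so that the values $\varphi_j=\varphi(\beta_j)$ satisfy $\varphi_{j+1}=\min(2\varphi_j,1)$. Then $J\le C\ln N$. Define
$$f_j(t)=\int\psi_j(t-u)\,dX(u),\qquad \hat\psi_j(\omega)=\hat K(\omega/N(\beta_j))/\hat g(\omega).$$
By Wiener's lemma, $\psi_j\in L_1\cap L_2$. With $C_0=2+(1+L)\int(1+|x|)^{\beta^*}|K_0|\,dx$, let
$$j^*(t)=\min\{j:\ |f_j(t)-f_i(t)|\le4C_0\varphi_i\ \text{ for all } i>j\}.$$
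The estimator $f_\varepsilon^*(t)$ is the projection of $f_{j^*(t)}(t)$ onto $[-1,1]$.

## 3. PROOFS OF THE THEOREMS

All the risks are nonincreasing in $\delta$, so we take $\delta_\varepsilon=a\delta_\varepsilon^*$. We write $w=w_{\beta^*}$ and use the elementary inequality
$$\|v\|_1\le C(\|\hat v\|_2+\|\hat v'\|_2). \tag{3.1}$$
If $f(t)=\varphi^*h(Nt-x_0)$ with $h\in L_2$, then (2.2) gives
$$\varepsilon^{-2}\|g*f\|_2^2=(2\pi)^{-1}\|\hat he^{-w}\|_2^2. \tag{3.2}$$
This change of scale preserves the Hölder constant of order $\beta^*$.

We need three auxiliary statements. The first compares $w_\beta/n$ with the weight
$$q(x)=\begin{cases}\beta^*\,1(|x|\ge1)&\text{in case (I)},\\ \min(\gamma\ln_+|x|,\ \beta^*)&\text{in case (II)},\\ \gamma\ln_+|x|&\text{in case (III)}.\end{cases}$$
Let $B_\varepsilon=1$ in case (I), and $B_\varepsilon=\exp\{\beta^*\ln N/(\gamma n)\}$ otherwise. Then
$$e^{-nq(x)}\le\varphi^*\qquad\text{for }|x|\ge B_\varepsilon. \tag{3.3}$$

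**Lemma 3.** *Fix $\theta>1$. For all $0\le\beta\le\beta^*$:*

1. *$w_\beta(x)\le-\kappa n$ for $|x|\le1/\theta$;*
2. *$w_\beta(x)\le\theta nq(x)$ for $|x|\le B_\varepsilon$;*
3. *$w(x)\ge0$ for $|x|\ge1$, and $w(x)\ge nq(x)/\theta$ for $|x|\ge\theta$.*

*Proof.* For large $r$, the maximum of $Q$ on $[-r,r]$ is $Q(r)$. For $x\ge1/\theta$ we have $w_\beta(x)=\int_1^x\nu(N(\beta)r)\,dr/r$. The infimum of $\nu/n$ over $[N/\theta,\infty)$ tends to $\infty$ in case (I) and to $\gamma$ otherwise. This gives (1) and (3).

Assertion (2) is clear for $|x|\le1$, where $w_\beta\le0$. In cases (II) and (III) we have $\ln(N(0)B_\varepsilon)\sim\ln N$. Hence $\nu/n\to\gamma$ uniformly on $[N,N(0)B_\varepsilon]$, which gives the rest. □

The second statement solves an obstacle problem in the complex frequency plane $z=x+iy$. Put $b=1$ in case (I). Let
$$E_c=[-c,c]\cup\{x\in\mathbb R:|x|\ge b\},$$
where the first segment is omitted if $c=0$.

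**Lemma 4.** *The first equation in (2.4) has a unique root in $(1,B)$. The function $\tau$ is continuous, increases strictly to infinity, and satisfies (2.5). For each $c\in[0,1)$ there is a continuous subharmonic function $U=U_c$ on $\mathbb C$ with the following properties.*

1. *On $\mathbb R$ it is even and satisfies $U\le-q$. It vanishes on $[-c,c]$, and is negative and nonincreasing on $(c,\infty)$.*
2. *$U(z)\le\tau(c)|y|$. Also $U(\zeta)-U(x)\to0$ as $|\zeta-x|\to0$, uniformly in real $x$.*
3. *On each compact subset of the strip $|x|<c$, one has $U(z)\ge\kappa|y|$ for some $\kappa>0$.*
4. *If $u$ is subharmonic on $\mathbb C$, $u\le\tau(c)|y|+C$, and $u\le-q$ on $E_c$, then $u\le U$.*

*Proof. Step 1: elementary solutions.* For $s\ge1$ and $y>0$ put
$$S(z)=\sqrt{\frac{z^2-c^2}{z^2-s^2}},\qquad V_s(z)=\operatorname{Im}\int_0^zS(\zeta)\,d\zeta,$$
with the principal branch of the root. Extend $V_s$ by continuity and by $V_s(\bar z)=V_s(z)$. On $\mathbb R$ it vanishes for $|x|\le c$, and otherwise
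$$V_s(x)=-\int_c^{\min(|x|,s)}\sqrt{\frac{r^2-c^2}{s^2-r^2}}\,dr\ \ge-|x|. \tag{3.4}$$

For $y>0$ we have $\partial_yV_s=\operatorname{Re}S>0$. The Laplacian of $V_s$ is the measure $2\operatorname{Re}S(x+i0)\,dx$ on $\mathbb R$. Its density is positive for $|x|<c$ and $|x|>s$, and zero for $c<|x|<s$. So $V_s$ is subharmonic and has property (3).

Since $S=1+O(|z|^{-2})$ at infinity, $V_s-|y|$ is bounded. Therefore $V_s=|y|+\mathcal PV_s$, where $\mathcal P$ denotes the Poisson integral of the values on $\mathbb R$. In particular $-|x|\le V_s(z)\le|y|$.

We shall take $U=\int V_s\,\mu(ds)$, where $\mu$ is a measure of mass $\tau(c)$ on $[b,\infty)$. Such a function is continuous, subharmonic, harmonic off $E_c$, and has property (3). We choose $\mu$ so that
$$U=-q\ \text{ on }E_c,\qquad U\le-q\ \text{ on }\mathbb R. \tag{3.5}$$
Property (1) then follows from (3.4). In case (I), the mass (2.3) placed at $s=1$ satisfies (3.5).

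*Step 2: the measure in cases (II) and (III).* Define a measure $\sigma$ on $(1,\infty)$ by
$$\sigma\big((x,\infty)\big)=\frac{\gamma\,1(x<B)}{x\sqrt{x^2-c^2}}.$$
For a provisional $b\in[1,B)$, let $\mu$ have the density $\frac{2s}\pi\int_{r>s}(r^2-s^2)^{-1/2}\sigma(dr)$ on $[b,\infty)$. Its mass is
$$\frac2\pi\int_{r>b}\sqrt{r^2-b^2}\,\sigma(dr)=\frac{2\gamma}\pi\int_b^B\frac{dr}{P(r)}. \tag{3.6}$$

By (3.4), $-U'(x)=\sqrt{x^2-c^2}\int_{s>x}(s^2-x^2)^{-1/2}\mu(ds)$ for almost all $x>c$. For $r>\max(x,b)$,
$$\int_{\max(x,b)}^r\frac{s\,ds}{\sqrt{(r^2-s^2)(s^2-x^2)}}=\begin{cases}\pi/2,&x\ge b,\\ \arctan\sqrt{(r^2-b^2)/(b^2-x^2)},&x<b.\end{cases}$$
Hence $-U'=q'$ almost everywhere on $(b,\infty)$. For $c<x<b$, integration by parts gives
$$-U'(x)=\frac2\pi\sqrt{x^2-c^2}\int_{r>b}\arctan\sqrt{\frac{r^2-b^2}{b^2-x^2}}\;\sigma(dr)=\frac{2\gamma}\pi\int_b^B\frac{P(x)\,dr}{P(r)(r^2-x^2)}. \tag{3.7}$$
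The middle expression is at most $\gamma/b$.

Thus $-U-q$ equals a constant $\Psi(c,b)$ on $[b,\infty)$. By (3.7), the equation $\Psi=0$ is the first equation in (2.4). The function $\Psi$ is jointly continuous by dominated convergence. It decreases strictly in $b$, because increasing $b$ removes part of $\mu$. Clearly $\Psi(c,1)>0$. Also $\Psi<0$ for $b$ near $B$: we always have $-U(b)\le\gamma$, and $U(b)\to0$ as $b\uparrow B$ when $B$ is finite.

So the root $b$ exists, is unique, and depends continuously on $c$. Hence $\tau$ is continuous. For this root, $U=-q$ on $E_c$. On $(c,b)$ we have $U\le0$ and $U(x)\le U(b)+\gamma\ln(b/x)=-\gamma\ln x$. This proves (3.5).

*Step 3: properties (2) and (4).* Integrating the representation of $V_s$ gives
$$U=\tau(c)|y|+\mathcal PU. \tag{3.8}$$
By (3.5), $U$ is uniformly continuous on $\mathbb R$ and $|U(x)-U(x')|\le C\ln(2+|x-x'|)$. Now (3.8) yields property (2), as well as $U\ge\tau(c)|y|-C\ln(2+|z|)$.

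Let $u$ be as in (4), and let $\eta>0$. The function $u-U-\eta\operatorname{Re}(b^2-z^2)^{1/4}$ is upper semicontinuous, subharmonic off $E_c$, and nonpositive on $E_c$. It tends to $-\infty$ at infinity. By the maximum principle it is nonpositive everywhere, and we let $\eta\to0$.

*Step 4: the function $\tau$.* Suppose $c_1<c_2$ and $\tau(c_2)\le\tau(c_1)$. Then (4) gives $U_{c_2}\le U_{c_1}$, which is false at $x=c_2$. So $\tau$ increases strictly.

Since $U(c+iy)\ge U(c)=0$, letting $y\downarrow0$ in (3.8) gives $\tau(c)\ge\pi^{-1}\int q(x)(x-c)^{-2}dx$. This tends to infinity as $c\uparrow1$.

Finally let $c=0$. Case (I) of (2.5) is immediate. In case (III), (3.7) becomes $-U'(x)=\gamma\big(1-\sqrt{1-x^2/b^2}\big)/x$. Therefore $\ln b=1-\ln2$ and $\tau(0)=\gamma/b=2\gamma/e$.

In case (II), (3.6) gives $\mu([s,\infty))=\frac{2\gamma}{\pi s}\arccos(s/B)$ for $b\le s\le B$. Writing $b=B\cos\phi$, we obtain
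$$\beta^*=-U(B)=\int s\,\mu(ds)=\frac{2\gamma}\pi\Big(\phi+\int_0^\phi x\tan x\,dx\Big),\qquad\tau(0)=\frac{2\gamma\phi}{\pi B\cos\phi}.\qquad\square$$

The third statement shows how a function given on the window can be hidden from the observer.

**Lemma 5.** *Let $\lambda>0$, and assume one of the following:*

- *(a) $\lambda<\tau(0)$, $h_0\equiv1$ and $0<\kappa<\tau(0)-\lambda$;*
- *(b) $\lambda<\tau(c)$, $h_0$ is a real Schwartz function with gap $c'>c$, and $\kappa>0$ is small enough.*

*Then there are real functions $h_1,h_2$ and a probability density $\rho$, converging weakly to the unit mass at zero, such that:*

1. *$h_1=h_0*\rho$ on $[-\lambda n,\lambda n]$, $h_1=0$ outside $[-Cn^2,Cn^2]$, and $\varphi^*\|h_1\|_\infty\le e^{-\kappa n}$;*
2. *$\|h_2^{(j)}\|_1\le e^{-\kappa n}$ for $0\le j\le m+2$;*
3. *$\|(\hat h_1-\hat h_2)e^{-w}\|_2\le e^{-\kappa n}$.*

*Proof. Step 1: a weight and two cut-offs.* Fix $\theta>1$ close to 1. Let $\tilde q$ be the even continuous function that vanishes on $[0,\theta]$, equals $q(\xi/\theta^2)/\theta$ for $\xi\ge\theta^2$, and is linear in between. Put $H=e^{n\tilde q}$. By Lemma 3, $H\le e^w$ for $|\xi|\ge1$. Since $\tilde q$ is a Lipschitz function of $\ln(1+|\xi|)$, there is a constant $M$ with
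$$H(\xi)\le H(\xi')(1+|\xi-\xi'|)^{Mn}. \tag{3.9}$$

Let $k=\lceil Mn\rceil+3$ and $\ell=\lambda n+2$. Let $\rho$ be the $k$-fold convolution of the uniform density on $[-1/k,1/k]$. It is supported on $[-1,1]$ and has variance $1/(3k)$.

Let $\chi$ be the convolution of the indicator of $[-\ell-k^2,\ell+k^2]$ with $k$ copies of the uniform density on $[-k,k]$. Then $\chi=1$ on $[-\ell,\ell]$. From $|\sin(k\xi)/(k\xi)|\le(1+1/k)/(1+|\xi|)$ we get
$$\big(|\hat\chi(\xi)|+|\hat\chi'(\xi)|\big)(1+|\xi|)^{Mn}\le n^C(1+|\xi|)^{-2}. \tag{3.10}$$

*Step 2: a dual inequality.* We claim that, for some $\kappa'>\kappa$,
$$\Big|\int vh_0\Big|\le e^{-\kappa'n}\|H\hat v\|_2\qquad\text{for all }v\in C_c^\infty(-\ell,\ell). \tag{3.11}$$
Let $\|H\hat v\|_2=1$. Since $2\pi\hat v=\hat v*\hat\chi$, (3.9) and (3.10) give $H|\hat v|\le n^C$ on $\mathbb R$. The function $\hat v$ is entire of exponential type at most $\ell$, so $|\hat v(z)|\le n^Ce^{\ell|y|}$ by the Phragmén–Lindelöf theorem. Therefore the subharmonic function
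$$u(z)=\frac\theta n\ln\big(n^{-C}|\hat v(\theta^2z)|\big)$$
satisfies $u\le-q$ on $\mathbb R$ and $u\le\theta^4\lambda|y|$ on $\mathbb C$.

In case (b), take $\theta$ with $\theta^4\lambda\le\tau(c)$ and $c'/\theta^2>c$. Lemma 4 gives $u\le U_c$. Hence
$$|\hat v(\xi)|\le n^C\exp\{nU_c(c'/\theta^2)/\theta\}\qquad\text{for }|\xi|\ge c'.$$
Here $U_c(c'/\theta^2)<0$, and (3.11) follows from Parseval's identity.

In case (a), take $\theta^4\lambda<\tau(0)$ and apply Lemma 4(4) with $c=0$ to
$$u+(\tau(0)-\theta^4\lambda)\operatorname{Re}\sqrt{1-z^2}.$$
The function $\operatorname{Re}\sqrt{1-z^2}$ is subharmonic, vanishes on $E_0$, and is at most $|y|+1$. We obtain $u(0)\le-(\tau(0)-\theta^4\lambda)$. This gives (3.11) when $\theta$ is close enough to 1.

*Step 3: the functions.* By (3.11) and the Hahn–Banach and Riesz theorems, there is a tempered distribution $h$ with $h=h_0$ on $(-\ell,\ell)$ and $\|\hat h/H\|_2\le2\pi e^{-\kappa'n}$. We may take $h$ real, since $H$ is even. Put $h_1=\chi\cdot(h*\rho)$. Then
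$$\|h_1\|_\infty\le e^{-\kappa'n}\|H\hat\rho\|_2.$$

In cases (I) and (II), $H\le N^{\beta^*/\theta}$ and $\|\hat\rho\|_2\le C\sqrt k$. In case (III), we use (3.9) and $|\hat\rho(\xi)|\le(k+1)^k(1+|\xi|)^{-k}$ to get $\|H\hat\rho\|_2\le C(k+1)^k=N^{o(1)}$. In all cases $\varphi^*\|H\hat\rho\|_2\le1$, and (1) follows.

By (3.9), (3.10) and Young's inequality,
$$\|\hat h_1/H\|_2+\|\hat h_1'/H\|_2\le n^Ce^{-\kappa'n}.$$
Put $\hat h_2=\psi\hat h_1$, where $\psi$ is a smooth even cut-off equal to 1 on $[-1,1]$ and supported on $[-\theta,\theta]$. Since $H=1$ on $[-\theta,\theta]$, assertion (2) follows from (3.1). The difference $\hat h_1-\hat h_2$ vanishes on $[-1,1]$, and $e^{-w}\le1/H$ elsewhere. This gives (3). □

### 3.1. Proof of Theorem 1

By Jensen's inequality it suffices to treat $p=1$. Fix
$$a\tau(0)<\lambda<\tau(0),\qquad0<\kappa_1<\kappa<\tau(0)-\lambda,$$
and take $h_1,h_2$ from case (a) of Lemma 5. Choose points $x_1,\dots,x_r\in[1,N-1]$, with $r\ge N/(Cn^2)$, such that the functions $h_1(\cdot-x_j)$ have disjoint supports. For $\vartheta\in\{-1,1\}^r$ put
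$$f_\vartheta(t)=\varphi^*e^{\kappa_1n}\sum_j\vartheta_j(h_1-h_2)(Nt-x_j).$$

For points at mutual distance at least 1, we have $\sum_j|v(x-x_j)|\le\|v\|_1+\|v'\|_1$. So the function $e^{\kappa_1n}\sum_j\vartheta_jh_2(\cdot-x_j)$ and its first $m+1$ derivatives tend to zero uniformly. Together with Lemma 5(1), this shows that $f_\vartheta\in\mathcal F$.

Let $I_j=\{t:|Nt-x_j|\le1\}$. We have $h_1=1$ on $[-\lambda n,\lambda n]$ and $N\delta_\varepsilon+1\le\lambda n$. Hence, for $t\in I_j$,
$$\beta_{f_\vartheta}(t,\delta_\varepsilon)=\beta^*,\qquad f_\vartheta(t)/\varphi^*=\vartheta_je^{\kappa_1n}+o(1).$$

Suppose $\vartheta$ and $\vartheta'$ differ only in coordinate $j$. By (3.2) and Lemma 5(3), the Kullback divergence between the two laws of $X$ tends to zero. So their total variation distance is at most $1/2$. Also $|f_\vartheta-f_{\vartheta'}|\ge\varphi^*e^{\kappa_1n}$ on $I_j$. Thus the two expectations of $\int_{I_j}\Delta$ add up to at least $e^{\kappa_1n}/N$.

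Averaging over $\vartheta$ and summing over $j$, we get
$$R^{(1)}_\varepsilon(\tilde f_\varepsilon,\delta_\varepsilon)\ge\frac{re^{\kappa_1n}}{2N}\ge\frac{e^{\kappa_1n}}{Cn^2}.$$
The number $\kappa_1$ can be taken arbitrarily close to $(1-a)\tau(0)$. □

### 3.2. Proof of Theorem 2

Fix $c(a)<c<c'<1$, $0<L'<L$ and $0<A'<A^*$. By Lemma 1 and scaling, there is a Schwartz function $h_0\in\Sigma(\beta^*,L',\mathbb R)$ with gap $c'$ and $h_0(0)\ge L'A'(c')^{-\beta^*}$. Apply case (b) of Lemma 5 with $\lambda=a\tau(0)<\tau(c)$, and put
$$f_\pm(t)=\pm\varphi^*(h_1-h_2)\big(N(t-\tfrac12)\big).$$

The function $h_0*\rho$ lies in $\Sigma(\beta^*,L',\mathbb R)$, and its value at zero tends to $h_0(0)$. The function $h_2$ and its first $m+1$ derivatives tend to zero uniformly. Therefore
$$f_\pm\in\mathcal F,\qquad\beta_{f_\pm}(\tfrac12,\delta_\varepsilon)=\beta^*,\qquad f_\pm(\tfrac12)/\varphi^*\to\pm h_0(0).$$

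By (3.2) and Lemma 5(3), the total variation distance between the two laws tends to zero. Hence the larger of the two expectations of $\Delta(\frac12)$ is at least $h_0(0)-o(1)$. Now let $c'\downarrow c(a)$, $L'\uparrow L$ and $A'\uparrow A^*$. □

If instead $c'>1$, then $\|\hat h_0e^{-w}\|_2\to0$ by Lemma 3, and the same argument applies to the globally smooth function $h_0$ itself. Letting $c'\downarrow1$ gives the lower bound $LA^*$ stated in Remark 2. The matching upper bound follows from Theorem 4 as $a\to\infty$.

### 3.3. Proof of Theorem 3

We use the following result (Hörmander, 1990, Theorem 4.4.2). If $u$ is subharmonic on $\mathbb C$ and $\iint|h|^2e^{-u}<\infty$, then the equation $\bar\partial v=h$ has a solution with
$$\iint|v|^2e^{-u}(1+|z|^2)^{-2}\le\iint|h|^2e^{-u}. \tag{3.12}$$

*Proof of Lemma 2. Step 1: an entire function.* Choose $\theta>1$ so that $\theta^3\tau(c)<a\tau(0)$ and $\hat K_0$ is supported in $(-c/\theta^2,c/\theta^2)$. Put
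$$\tilde U(z)=\theta U_c(\theta^2z),\qquad G(z)=\Big(\frac{\sin z}z\Big)^{m+4},\qquad M=2m+4.$$
Extend the smooth compactly supported function $\Phi=\hat K_0/G$ from $\mathbb R$ to $\mathbb C$ by
$$\Phi(x+iy)=\chi_0(y)\sum_{j=0}^M\Phi^{(j)}(x)\frac{(iy)^j}{j!},$$
where $\chi_0\in C_c^\infty(\mathbb R)$ equals 1 near zero.

Then $|\bar\partial\Phi|\le C|y|^M$. By Lemma 4(3), $\tilde U\ge\kappa|y|$ on the support of $\Phi$. Hence
$$|\bar\partial\Phi|\le Cn^{-M}e^{n\tilde U}.$$
Solve $\bar\partial v=\bar\partial\Phi$ with the bound (3.12) for $u=2n\tilde U$. The function $F_0=\Phi-v$ is entire.

On the disc $\mathcal D$ of radius $1/n$ around $z$, the Cauchy–Pompeiu formula gives
$$|v(z)|\le Cn\|v\|_{L_2(\mathcal D)}+Cn^{-1}\sup_{\mathcal D}|\bar\partial v|.$$
Therefore
$$|v(z)|\le Cn^{1-M}(1+|z|^2)\exp\Big\{n\max_{|\zeta-z|\le1/n}\tilde U(\zeta)\Big\}. \tag{3.13}$$
By Lemma 4(2), the exponential factor is at most $C\exp\{\theta^3\tau(c)n|y|\}$.

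*Step 2: the kernel $K_1$.* For $|z|\le1/n$, the function $\Phi(z)$ differs from $\sum_{j\le M}\Phi^{(j)}(0)z^j/j!$ by $O(n^{-M-1})$. By (3.13) and Cauchy's inequalities,
$$F_0^{(j)}(0)-\Phi^{(j)}(0)=O(n^{m+1-M}),\qquad j\le m.$$
Let $T$ be the Taylor polynomial of degree $m$ of $1/(GF_0)$ at zero. Since $K_0$ has order $m$, the coefficients of $T-1$ are $O(n^{m+1-M})$.

Put $F=TGF_0$. Then $F(z)=1+O(z^{m+1})$ at zero, and on $\mathbb R$
$$|F(x)-\hat K_0(x)|\le Cn^{m+1-M}(1+|x|)^{-2}. \tag{3.14}$$
The exponential type of $F$ is at most $\theta^3\tau(c)n+m+4\le D$. By the Paley–Wiener theorem, $F=\hat K_1$ for a kernel $K_1$ of order $m$ supported on $[-D,D]$. By (3.14),
$$\int_{-D}^D(1+|x|)^{\beta^*}|K_1-K_0|\,dx\le Cn^{m+2}\,n^{m+1-M}\to0.$$
As $K_0$ is a Schwartz function, assertion (1) follows.

*Step 3: truncation in frequency.* The function $\Phi$ vanishes near every real $x$ with $|x|\ge1/\theta$. So (3.13), Lemma 4(1), Lemma 4(2) and Cauchy's inequality give, uniformly in such $x$,
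$$|F(x)|+|F'(x)|\le(1+|x|)^{-2}\exp\{-\theta nq(\theta^2x)+o(n)\}. \tag{3.15}$$

Let $\psi$ be a smooth even cut-off equal to 1 on $[-1/\theta,1/\theta]$ and supported on $[-1,1]$. Define $\hat K=F\psi(\cdot/B_\varepsilon)$ and $K_2=K-K_1$. Then $\hat K_2$ is supported on $|x|\ge B_\varepsilon/\theta$. By (3.1), (3.3) and (3.15),
$$\|K_2\|_1\le(\varphi^*)^\theta e^{o(n)}=o(\varphi^*).$$

It remains to check (3). For $|x|\le1/\theta$, the function $F$ is bounded and $w_\beta\le-\kappa n$. For $1/\theta\le|x|\le B_\varepsilon$, apply Lemma 3(2) with $\sqrt\theta$ in place of $\theta$. Together with (3.15) it gives
$$|F(x)|e^{w_\beta(x)}\le(1+|x|)^{-2}\exp\{-(\theta-\sqrt\theta)q(\theta)n+o(n)\}.$$
Since $q(\theta)>0$, assertion (3) follows. Passing to the real parts of $K_1$ and $K_2$ preserves all three assertions. □

We turn to the estimator, beginning with its stochastic error. The process $\zeta_j=(f_j-E_ff_j)/\varphi_j$ is stationary Gaussian, and its law does not depend on $f$. By (2.2) and Lemma 2(3),
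$$E\zeta_j(t)^2\le e^{-2\kappa n},\qquad E(\zeta_j(t)-\zeta_j(t'))^2\le e^{-2\kappa n}N(0)^2|t-t'|^2.$$
Let $Z=\max_j\sup_{[0,1]}|\zeta_j|$. Dudley's entropy bound gives $EZ\le Ce^{-\kappa n}(\ln N)^{3/2}$. By Gaussian concentration, the event $\Omega=\{Z\le e^{-\kappa n/2}\}$ satisfies
$$P(\Omega^c)\le\exp(-e^{\kappa n}/8).$$
This is smaller than any power of $1/N$. Since always $\Delta\le2N^{\beta^*}$, the event $\Omega^c$ contributes $o(1)$ to each risk.

Next consider the bias. We have $E_ff_i(t)=\int K(x)f(t-x/N(\beta_i))\,dx$. Since $D/N(\beta_i)\le\delta_\varepsilon$, the part $K_1$ involves only values of $f$ in the window.

Fix $t$, put $\beta=\beta_f(t,\delta_\varepsilon)$, and let $j$ be the first index with $\beta_j\le\beta$. Then $\varphi_j\le2\varphi(\beta)$. If $\beta>0$, Taylor's formula and Lemma 2 give, for all $i\ge j$,
$$|E_ff_i(t)-f(t)|\le LN(\beta_i)^{-\beta}\int|x|^\beta|K_1|\,dx+\|K_2\|_1\le C_0\varphi_i.$$
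If $\beta=0$, then $j=J$, and the bias is at most $1+\|K\|_1\le C_0\varphi_J$.

So on $\Omega$ we have $|f_i(t)-f(t)|\le2C_0\varphi_i$ for all $i\ge j$. This implies $j^*(t)\le j$, and then
$$|f_\varepsilon^*(t)-f(t)|\le4C_0\varphi_j+2C_0\varphi_j\le12C_0\varphi(\beta).$$
Thus $\sup_t\Delta(t)\le12C_0$ on $\Omega$, for every $f\in\mathcal F$. □

### 3.4. Proof of Theorem 4

Let $\beta_f(t,\delta_\varepsilon)=\beta^*$. The preceding proof shows that $j^*(t)=0$ on $\Omega$.

The function $h(x)=f(t-x/N)/\varphi^*$ belongs to $\Sigma(\beta^*,L,[-D,D])$. Extend it from $[-D,D]$ to a member of $\Sigma(\beta^*,L,\mathbb R)$ by keeping $h^{(m)}$ constant on each side. Both $K_0$ and $K_1$ have order $m$, so on $\Omega$
$$\Delta(t)\le\Big|\int K_0h-h(0)\Big|+L\int|x|^{\beta^*}|K_1-K_0|\,dx+\frac{\|K_2\|_1}{\varphi^*}+Z.$$
By scaling, the first term is at most $Lc^{-\beta^*}\operatorname{bias}(K_*)$. The other three tend to zero, uniformly in $t$ and $f$.

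By Lemma 1, we can choose $c<c(a)$ and $K_*\in\mathcal K$ in Section 2.4 so that
$$Lc^{-\beta^*}\operatorname{bias}(K_*)\le LA^*c(a)^{-\beta^*}+\eta.\qquad\square$$
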